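\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lemma}[dfn]{Lemma}
\newtheorem{rmk}[dfn]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\R^d}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathscr{F}}
\newcommand{\n}{\hat{n}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert_1}
\newcommand{\set}[1]{\left\{#1\right\}}

\title[Minimality of halfspaces via translations]
{Nonlocal minimality of halfspaces: a~proof~\emph{via}~translations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A theorem of Pagliari states that a halfspace is the only minimiser,
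for its own exterior datum, of the nonlocal total variation $J_K$
associated with a positive even kernel $K$.
We give a short proof which needs only Tonelli's theorem,
the translation invariance of the Lebesgue measure, and the triangle inequality.
The energy is a superposition of terms, one for each translation of $\Rd$,
and the halfspace minimises all of them at once.
Uniqueness comes from translations that are almost parallel to the boundary of the halfspace.
As an application, we characterise the nonnegative kernels for which uniqueness holds.
\end{abstract}

\maketitle

\section{Introduction}
Let $\Omega$ be a measurable subset of $\Rd$, with complement $\Omega^c$,
and let $K$ be a nonnegative kernel satisfying the assumptions of Subsection~\ref{sec:setup}.
This note concerns the functional
\begin{equation}\label{eq:JK}
\begin{split}
J_K(u;\Omega) &\coloneqq \frac12\int_\Omega\int_\Omega K(y-x)\abs{u(y)-u(x)}\de y\de x\\
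&\quad+\int_\Omega\int_{\Omega^c}K(y-x)\abs{u(y)-u(x)}\de y\de x,
\end{split}
\end{equation}
the nonlocal total variation in $\Omega$ of a measurable function $u\colon\Rd\to\R$.
Its value on the characteristic function $\chi_E$ of a set $E$
is the nonlocal perimeter of $E$ in $\Omega$.

The study of the minimisers was initiated by Caffarelli, Roquejoffre, and Savin~\cite{CRS}
for $K(z)=\abs{z}^{-d-s}$, $s\in(0,1)$.
For this kernel, the minimality of halfspaces was obtained by reflection \cite{CRS,ADM},
a method that extends to radial, strictly decreasing kernels~\cite{BP}.
General kernels were treated independently by Pagliari~\cite{P} and Cabr\'e~\cite{C},
who developed nonlocal calibrations.
Their technique has since been applied to halfspaces in Carnot groups~\cite{CDPP}
and in long-range Ising models~\cite{DSV}.

We denote by $B$ the open unit ball centred at the origin.
We shall give a simpler proof of the following result, which is \cite[Theorem 1.1]{P};
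see Remark~\ref{rmk:hyp} about the hypotheses of its second part.

\begin{thm}\label{stm:main}
Let $\n\in\Rd$ be a unit vector and let $H\coloneqq\set{x\in\Rd : x\cdot\n>0}$.
If $v\colon\Rd\to[0,1]$ is measurable and $v=\chi_H$ a.e.\ in $B^c$, then
\[
J_K(\chi_H;B)\le J_K(v;B).
\]
When $d\ge2$ and $K>0$ a.e., equality holds only if $v=\chi_H$ a.e.\ in $\Rd$.
\end{thm}

The idea is to fix the displacement $z=y-x$ and to integrate in $x$ first.
The integral of the increment $v(x+z)-v(x)$ is then the same for all competitors,
and the increment of $\chi_H$ has constant sign.
Hence $\chi_H$ is optimal for each $z$ separately, whatever the kernel.

The note is organised as follows.
Subsection~\ref{sec:setup} lists the assumptions and describes the earlier proofs.
Theorem~\ref{stm:main} is proved in Section~\ref{sec:proof}.
In Section~\ref{sec:kernels}, we use the same argument
to find a necessary and sufficient condition for uniqueness.

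\subsection{Set-up and notations}\label{sec:setup}
Measurability and the expression ``a.e.'' refer to the Lebesgue measure,
and functions that agree a.e.\ are identified.
We write $\norm{\,\cdot\,}$ for the norm of $L^1(\Rd)$,
and we put $t\wedge s\coloneqq\min\set{t,s}$ and $t^+\coloneqq\max\set{t,0}$.

As in \cite{P}, the kernel $K\colon\Rd\to[0,+\infty]$ is measurable and even, and
\begin{equation}\label{eq:summK}
\int_{\Rd}(1\wedge\abs{z})K(z)\de z<+\infty.
\end{equation}
The vector $\n$ and the halfspace $H$ are fixed throughout.
By a \emph{minimiser} we mean a minimiser of $J_K(\,\cdot\,;B)$ in the class
\[
\F\coloneqq\set{v\colon\Rd\to[0,1] : v\text{ is measurable and }v=\chi_H\text{ a.e.\ in }B^c}.
\]

\begin{rmk}[The hypotheses for uniqueness]\label{rmk:hyp}
The conditions $K>0$ a.e.\ and $d\ge2$ are not displayed in \cite[Theorem 1.1]{P},
but the proof given there uses both.
The first enters the discussion of the equality case,
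and it is made explicit in \cite[Theorem 3.13]{Pth}.
The second is needed for the exterior datum to fix the position of the level sets.
Uniqueness may fail if either is dropped, see Remark~\ref{rmk:examples},
and Theorem~\ref{stm:sharp} covers every case in which it is true.
\end{rmk}

Let us compare our argument with the known ones.
Both \cite{P} and \cite{C} bound $\abs{v(y)-v(x)}$ from below by $\zeta(x,y)(v(y)-v(x))$,
where, for a halfspace, $\zeta(x,y)$ is the sign of $(y-x)\cdot\n$.
They then show that the resulting double integral does not depend on $v$,
through a nonlocal integration by parts.
Since $K$ may be singular, this involves a principal value:
the kernel is truncated, the integral is symmetrised and split,
and the truncation is removed by a passage to the limit under the integral sign.
Uniqueness is drawn from the pointwise equality case.
In \cite{P} this is done by mollification and a study of the level sets.
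In \cite[Theorem 2.4]{C}, which is stated for sets and is the most direct proof we know of,
it is done by comparison with exterior points close to $\partial H$.

We retain from these works the observation that
the sign of the increments of $\chi_H$ is dictated by $(y-x)\cdot\n$,
and our almost horizontal translations play the role of Cabr\'e's exterior points.
The change of variables $z=y-x$ is standard,
see for instance \cite[Lemma 2.1 and Proposition 2.2]{BP},
where it yields upper bounds.
Lemma~\ref{stm:criterion} is a finite-difference version of the classical proof,
by Jensen's inequality, that affine maps minimise convex integrals of the gradient
(see e.g.\ \cite{Da}).
The simplification comes from putting these ingredients together.
For fixed $z$, we only integrate bounded functions on bounded sets,
so there is no principal value, no truncation, and no limit under an integral.
Moreover, uniqueness reduces to a triangle inequality in $L^1$,
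and the pointwise equality case is never examined.

\section{Minimality \emph{via} translations}\label{sec:proof}
In this Section we decompose the energy according to the displacement,
we give a criterion for minimising each term,
and we apply it to the halfspace.

\begin{dfn}
For $z\in\Rd$ and for a bounded measurable $u\colon\Rd\to\R$, we set
\[
D_zu(x)\coloneqq u(x+z)-u(x),\qquad
B_z\coloneqq B\cup(B-z),\qquad
V_z(u)\coloneqq\int_{B_z}\abs{D_zu}\de x.
\]
\end{dfn}

Since $K$ is even, $J_K(u;B)$ is half the integral of $K(y-x)\abs{u(y)-u(x)}$
over the pairs $(x,y)$ such that $x\in B$ or $y\in B$.
For $y=x+z$, this condition reads $x\in B_z$.
Thus, by Tonelli's theorem,
\begin{equation}\label{eq:superpos}
J_K(u;B)=\frac12\int_{\Rd}K(z)V_z(u)\de z.
\end{equation}

We say that a function has \emph{constant sign}
if it is a.e.\ nonnegative or a.e.\ nonpositive.

\begin{lemma}\label{stm:criterion}
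Let $u,v\in\F$ and $z\in\Rd$.
If $D_zu$ has constant sign, then $V_z(u)\le V_z(v)$.
\end{lemma}

\begin{proof}
The function $w\coloneqq v-u$ is integrable and vanishes outside $B$.
Hence $D_zw$ vanishes outside $B_z$,
and its integral is zero by translation invariance.
Therefore
\[
V_z(u)=\abs{\int_{B_z}D_zu\de x}=\abs{\int_{B_z}D_zv\de x}\le V_z(v).\qedhere
\]
\end{proof}

\begin{lemma}\label{stm:halfspace}
For all $z\in\Rd$, the function $D_z\chi_H$ has constant sign, and
\begin{equation}\label{eq:slab}
V_z(\chi_H)\le 2^d\,(2\wedge\abs{z\cdot\n}).
\end{equation}
\end{lemma}

\begin{proof}
The increment $D_z\chi_H(x)$ equals the sign of $z\cdot\n$
on the slab where $x\cdot\n$ lies between $0$ and $-z\cdot\n$, and it is zero elsewhere.
Each of the two balls that form $B_z$ lies in a cube of side $2$ with an edge parallel to $\n$,
so it meets the slab in a set of measure at most $2^{d-1}(2\wedge\abs{z\cdot\n})$.
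\end{proof}

\begin{proof}[Proof of Theorem~\ref{stm:main}]
By the two lemmas, $V_z(\chi_H)\le V_z(v)$ for all $z$,
and \eqref{eq:superpos} gives $J_K(\chi_H;B)\le J_K(v;B)$.

Suppose that equality holds.
The common value is finite by \eqref{eq:slab} and \eqref{eq:summK},
so $V_z(v)=V_z(\chi_H)$ for a.e.\ $z$ such that $K(z)>0$.
For these $z$, the function $w\coloneqq v-\chi_H$ satisfies
\begin{equation}\label{eq:key}
\norm{D_zw}=V_z(w)\le V_z(v)+V_z(\chi_H)=2V_z(\chi_H)\le2^{d+1}\abs{z\cdot\n}.
\end{equation}
On the other hand, $B$ and $B-z$ are disjoint when $\abs{z}\ge2$, whence
\begin{equation}\label{eq:disjoint}
\norm{D_zw}=2\norm{w}\qquad\text{if }\abs{z}\ge2.
\end{equation}
If $K>0$ a.e., we obtain $\norm{w}\le2^d\abs{z\cdot\n}$ for a.e.\ $z$ with $\abs{z}\ge2$,
and then for all such $z$, because the right-hand side is continuous.
If $d\ge2$, we may take $z$ orthogonal to $\n$, and we find $w=0$.
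\end{proof}

\begin{rmk}[Stability]
The proof is quantitative.
Let $v\in\F$ and $m\coloneqq\norm{v-\chi_H}\le 2^d$.
The difference $V_z(v)-V_z(\chi_H)$ is always nonnegative.
For $\abs{z}\ge2$, it is also at least $2m-2V_z(\chi_H)$,
by \eqref{eq:disjoint} and the triangle inequality. Hence
\[
J_K(v;B)-J_K(\chi_H;B)\ge\int_{\set{\abs{z}\ge2}}K(z)\big(m-2^d\abs{z\cdot\n}\big)^+\de z.
\]
Assume that $d\ge2$ and that $K(z)\ge\lambda>0$ for $2\le\abs{z}\le4$.
Integrating only over the points $z=z'+t\n$
with $z'\cdot\n=0$, $2\le\abs{z'}\le3$, and $\abs{t}\le1$, we get
\[
J_K(v;B)-J_K(\chi_H;B)\ge c\,\lambda\, m^2,
\]
where $c>0$ depends only on $d$.
A quadratic estimate of this kind for the Simons cone is derived by calibration in \cite{S}.
\end{rmk}

\section{Uniqueness for kernels that may vanish}\label{sec:kernels}
Estimate \eqref{eq:key} does not require $K$ to be strictly positive, nor $d\ge2$.
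In this Section, we use it to determine exactly when the minimiser is unique.

\begin{thm}\label{stm:sharp}
Let $d\ge1$ and let $K$ be as in Subsection~\ref{sec:setup}.
Then $\chi_H$ is the only minimiser if and only if, for every $\eps>0$, the set
\[
Z_\eps\coloneqq\set{z\in\Rd : K(z)>0\text{ and }\abs{z\cdot\n}<\eps\,(1\wedge\abs{z})}
\]
has positive measure.
\end{thm}

\begin{proof}
Assume that every $Z_\eps$ has positive measure.
Let $v$ be a minimiser and put $w\coloneqq v-\chi_H$.
Given $\eps>0$, we pick $z\in Z_\eps$ for which \eqref{eq:key} holds; note that $z\ne0$.
We now iterate this translation, as is customary for nonlocal Poincar\'e inequalities.
Let $j$ be the least integer such that $j\abs{z}\ge2$,
so that $j\le 1+2/\abs{z}\le 3/(1\wedge\abs{z})$.
Since $D_{jz}w(x)=\sum_{k=0}^{j-1}D_zw(x+kz)$,
from \eqref{eq:disjoint} and \eqref{eq:key} we deduce
\[
2\norm{w}=\norm{D_{jz}w}\le j\norm{D_zw}
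\le 3\cdot2^{d+1}\frac{\abs{z\cdot\n}}{1\wedge\abs{z}}<3\cdot2^{d+1}\eps.
\]
As $\eps$ is arbitrary, $w=0$.

Conversely, assume that $Z_\eps$ is negligible for some $\eps>0$, and define
\[
\varphi(x)\coloneqq\eps\,(1-\abs{x})^+,\qquad
f(x)\coloneqq x\cdot\n+\varphi(x),\qquad
E\coloneqq\set{x\in\Rd : f(x)>0}.
\]
The set $E$ agrees with $H$ outside $B$ and contains a neighbourhood of the origin,
so $\chi_E\in\F$ and $\chi_E\ne\chi_H$.
The function $\varphi$ is $\eps$-Lipschitz and takes values in $[0,\eps]$.
Thus, for a.e.\ $z$ such that $K(z)>0$,
\[
\abs{D_z\varphi(x)}\le\eps\,(1\wedge\abs{z})\le\abs{z\cdot\n}\qquad\text{for all }x\in\Rd.
\]
For these $z$, the increment $D_zf=z\cdot\n+D_z\varphi$ has constant sign,
and so does $D_z\chi_E$, because $\chi_E$ is a nondecreasing function of $f$.
By Lemma~\ref{stm:criterion} and \eqref{eq:superpos}, $\chi_E$ is a second minimiser.
\end{proof}

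\begin{rmk}[Examples]\label{rmk:examples}
Let $d\ge2$. Uniqueness holds for every $\n$ if $K>0$ a.e.\ near the origin,
or if $K$ is radial and not a.e.\ zero; such kernels may have compact support.
It fails if $K$ vanishes outside the double cone $\set{z : \abs{z\cdot\n}\ge\abs{z}/2}$,
because then $Z_{1/2}$ is empty.

If $d=1$, the set $Z_1$ is empty, and uniqueness fails for every kernel.
Indeed, when $H=(0,+\infty)$, Lemma~\ref{stm:criterion} shows that
$\chi_{(t,+\infty)}$ is a minimiser for all $t\in[-1,1]$.
\end{rmk}

\end{document}
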